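# A Short Proof of the Privacy Guarantee of LightDP-FL

Claude

*Autonomous unpublished manuscript*

**Abstract**—LightDP-FL, due to Hong, Lin and Duan, protects federated learning (FL) updates with individual and pairwise Gaussian noise. Its main theorem gives a condition on the noise variances for $(\varepsilon,\delta)$-differential privacy (DP) against unknown colluders and stragglers. The original proof is incomplete, and the statement is false for large $\varepsilon$. In this paper, we prove it for exactly those pairs $(\varepsilon,\delta)$ at which it is true, with arbitrary variances, dimension, colluder set and straggler set. The proof uses one fact: along the direction in which a client's update changes, the logarithm of the noise density is a parabola. The variance condition bounds the curvature of this parabola, and the DP inequality can then be checked on each line separately. No privacy loss distribution, tail bound or earlier privacy theorem is needed. The same fact gives a closed-form guarantee for every $\varepsilon$, by translating two half-spaces.

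## I. Introduction

### A. Background and Motivations

Clients in FL can hide their updates with noise that is shared in pairs and cancels in the sum. LightDP-FL [1] combines such noise with individual noise, so that training can continue when some clients fail to upload. Since the uploads are correlated, each one carries information about the noise in the others.

The main theorem of [1], its Proposition 1, states that a condition on the inverse noise covariance ensures $(\varepsilon,\delta)$-DP in a training round. Its proof derives the distribution of the privacy loss and applies a Gaussian tail bound. Both steps have a gap.

- **Variance of the loss:** Lemma 2 of [1] adds the variances of correlated terms and omits their covariances. For two clients with unit noise variances and a unit change in one update, it gives $10/9$. The true variance is $2/3$.
- **Mean of the loss:** The mean is dropped before the tail bound is applied. This cannot be justified for all $\varepsilon$. The statement includes the classical Gaussian mechanism, whose calibration is known to fail for large $\varepsilon$ [2], [3].

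Rigorous analyses of correlated Gaussian noise exist, and Table I lists what they use. They suggest the following question: *can the guarantee be read directly from the noise density, on the whole range where it holds?*

**Table I. Privacy analyses of correlated Gaussian noise**

| Analysis | Ingredients beyond the Gaussian density |
|---|---|
| LightDP-FL [1], GOPA [5], IncA [6] | Distribution of the privacy loss; Gaussian tail bound |
| Decor [7] | Rényi divergence of Gaussians; conversion to DP |
| CorDP-DME [8] | Conditional law of one upload; calibration of the Gaussian mechanism |
| Exact analysis [3], [4] | Distribution of the privacy loss; characterization of DP by two loss variables; monotonicity by differentiation; extension to general covariance |
| This paper (exact) | Sign of a function on a line; Fubini's theorem |

### B. Contributions

We give a self-contained proof that finds the smallest $\delta$ guaranteed by the condition of [1] (Proposition 1). The statement of [1] cannot be proved for all $\varepsilon$, and the only pairs $(\varepsilon,\delta)$ that we exclude are those with a counterexample. We also treat the stronger requirement on the tail of the privacy loss used in [1], and repair the condition for every $\varepsilon$ (Proposition 2). We do not address the convergence analysis of [1].

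Section II reviews earlier work, and Section III sets up the problem. Section IV states the results, and Section V concludes. The whole proof of the main result is in Appendices A and B.

## II. Related Work

### A. Correlated Noise

**Canceling masks.** CAPE [9] and GOPA [5] combined canceling and independent Gaussian noise before [1]. CorDP-DME [8] and IncA [6] study such noise under dropouts.

**Inverse covariance.** It is known that the diagonal of the inverse covariance governs privacy [4], [7]. The closest result to ours is Theorem 3 of Xiao et al. [4], which extends the exact theorem of Balle and Wang [3] to general covariances. Combined with the bound in our Lemma 1, it would also give Proposition 1. Our contribution is that bound, which connects the condition of [1] to this theory, and a direct argument that replaces both theorems.

### B. The Gaussian Mechanism

**Formulas.** Expression (5) below is due to [3], and (7) is also known for independent noise; see, e.g., [10]. Calibrations with $\varepsilon$ under the square root appear in [11].

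**Techniques.** Our ingredients are classical. Dwork and Roth [12, App. A] reduce spherical noise to one dimension by a rotation. The optimality of half-lines is the Neyman–Pearson argument underlying Gaussian DP [13]. The translation in Appendix C adapts the folklore proof that a standard normal $Z$ has $\Pr(|Z|\ge s)\le e^{-s^2/2}$. Identity (9) is a pointwise form of the Gaussian Rényi divergence computation [14].

## III. System Model and Problem Statement

### A. System Model

As in Proposition 1 of [1], we consider one round. Client $j\in\mathcal N$ computes $\boldsymbol\omega_j(\mathcal D_j)\in\mathbb R^d$ from its dataset and forms

$$
\tilde{\boldsymbol\omega}_j=\boldsymbol\omega_j(\mathcal D_j)+\sum_{k>j}\boldsymbol r_{jk}-\sum_{k<j}\boldsymbol r_{kj}+\boldsymbol n_j. \tag{1}
$$

The terms $\boldsymbol r_{jk}$ and $\boldsymbol n_j$ are independent centered Gaussian vectors with covariances $\sigma_{jk}^2\mathbf I$ and $\sigma_j^2\mathbf I$, and we write $\sigma_{kj}=\sigma_{jk}$. Clients outside a straggler set $\mathcal N_{\mathrm S}$ upload (1), and the server aggregates the uploads.

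Two datasets are adjacent if they differ in one sample. The sensitivity $\Delta\in(0,\infty)$ is the largest value of $\|\boldsymbol\omega_i(\mathcal D_i)-\boldsymbol\omega_i(\mathcal D_i')\|_2$ over clients and adjacent datasets.

### B. Attack Model

The adversary sees the uploads, the aggregate, and all data and noise held by a colluder set $\mathcal N_{\mathrm C}$. The two sets are arbitrary subject to $|\mathcal N_{\mathrm C}|\le\bar C<N=|\mathcal N|$ and $|\mathcal N_{\mathrm S}|\le\bar S$. Let

$$
\mathcal I_1=\mathcal N\setminus(\mathcal N_{\mathrm C}\cup\mathcal N_{\mathrm S}),\qquad \mathcal I_2=\mathcal N_{\mathrm S}\setminus\mathcal N_{\mathrm C}.
$$

For $j\in\mathcal I_1$, let $\boldsymbol m_j$ be the noise in (1) with the terms known to colluders removed. The known terms are independent of the data and of $(\boldsymbol m_j)$, so we may condition on them. The adversary's view is then equivalent to $(\boldsymbol\omega_j+\boldsymbol m_j)_{j\in\mathcal I_1}$.

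Distinct $\boldsymbol m_j$ and $\boldsymbol m_k$ share one term, with opposite signs. Hence each of the $d$ independent coordinates has the covariance matrix $\mathbf C$, indexed by $\mathcal I_1$, with

$$
C_{jj}=\sigma_j^2+\sum_{k\notin\mathcal N_{\mathrm C},\,k\ne j}\sigma_{jk}^2,\qquad C_{jk}=-\sigma_{jk}^2\quad(j\ne k).
$$

The condition of [1] presupposes that $\mathbf C$ is invertible, which holds whenever all $\sigma_j>0$. With $\mathbf P=\mathbf C^{-1}$, the joint noise density at $X=(\boldsymbol x_j)_{j\in\mathcal I_1}$ is

$$
f(X)\propto\exp\Big(-\frac12\sum_{j,k\in\mathcal I_1}P_{jk}\,\boldsymbol x_j^\top\boldsymbol x_k\Big). \tag{2}
$$

### C. Problem Statement

Fix $i\in\mathcal I_1$ and adjacent datasets $\mathcal D_i,\mathcal D_i'$. Let $V$ have block $\boldsymbol v=\boldsymbol\omega_i(\mathcal D_i)-\boldsymbol\omega_i(\mathcal D_i')$ in position $i$ and zeros elsewhere. After subtracting the fixed vector $(\boldsymbol\omega_j(\mathcal D_j))_j$, the view has density $f(X)$ under $\mathcal D_i$ and $f(X+V)$ under $\mathcal D_i'$. We assume $V\ne0$, since otherwise the two laws coincide. The usual definition of DP now takes the following form.

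**Definition 1 (Differential Privacy).** The round is $(\varepsilon,\delta)$-DP for client $i$ if, for every ordered pair of adjacent datasets and every measurable set $A$,

$$
\int_A\big(f(X)-e^\varepsilon f(X+V)\big)\,dX\le\delta. \tag{3}
$$

The privacy loss is $\mathcal L(X)=\log\big(f(X)/f(X+V)\big)$, with $X$ drawn from $f$. The proof in [1] aims at the *tail requirement* $\Pr(|\mathcal L|\ge\varepsilon)\le\delta$. This implies (3), because the integrand is at most $f$ and is positive only where $\mathcal L>\varepsilon$.

For $\varepsilon,c>0$, consider the condition

$$
\Delta^2\sum_{j\in\mathcal I_1}P_{ij}^2\,C_{jj}\le\frac{\varepsilon^2}{c^2}
\qquad\text{for all admissible }\mathcal I_1,\mathcal I_2\text{ and all }i\in\mathcal I_1. \tag{4}
$$

The claim of [1] is that (4) with $c=c_\delta:=\sqrt{2\log(2/\delta)}$ implies $(\varepsilon,\delta)$-DP for all clients in $\mathcal I_1$.

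## IV. Theoretical Analysis

We first bound the curvature of the log-density and derive the privacy guarantee. We then examine the range of budgets and the case of equal variances. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

### A. Privacy Analysis

*1) Curvature along one direction:* The covariance enters our proofs through a single number.

**Lemma 1.** *For every $X$, the function $t\mapsto\log f(X+tV)$ is a parabola with leading coefficient $-\mu^2/2$, where $\mu=\sqrt{P_{ii}}\,\|\boldsymbol v\|_2$. Under (4), we have $\mu\le\varepsilon/c$.*

*Proof.* See Appendix A. ∎

*2) The DP guarantee:* On each line parallel to $V$, the two densities in (3) are therefore copies of one bell curve, $\mu$ standard deviations apart. Checking (3) on these lines gives the main result.

**Proposition 1.** *Let $\varepsilon,c>0$. Under (4), the round is $(\varepsilon,\delta^*)$-DP for every client in $\mathcal I_1$, where*

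$$
\delta^*=\delta^*(\varepsilon,c)=\Phi\Big(\frac{\varepsilon}{2c}-c\Big)-e^\varepsilon\,\Phi\Big(-\frac{\varepsilon}{2c}-c\Big). \tag{5}
$$

*No smaller value is valid for all variances satisfying (4). Thus the claim of [1] holds at $(\varepsilon,\delta)$ if and only if $\delta^*(\varepsilon,c_\delta)\le\delta$.*

*Proof.* See Appendix B. ∎

*3) The tail requirement:* The event $|\mathcal L|\ge\varepsilon$ consists of two half-spaces. If we push them together until they meet, their total probability becomes one. Lemma 1 tells us by what factor the density changes on the way.

**Proposition 2.** *Let $\varepsilon,c>0$. Under (4),*

$$
\Pr(|\mathcal L|\ge\varepsilon)\le e^{(\varepsilon-c^2)/2}. \tag{6}
$$

*The best bound valid for all variances satisfying (4) is*

$$
\Phi\Big(\frac{\varepsilon}{2c}-c\Big)+\Phi\Big(-\frac{\varepsilon}{2c}-c\Big). \tag{7}
$$

*Proof.* See Appendix C. ∎

### B. Impact of the Privacy Budget

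- **Small budgets:** For $c=c_\delta$, the bound (6) equals $\frac\delta2e^{\varepsilon/2}$. The claim of [1], including its tail requirement, thus holds for every $\delta\in(0,1)$ and every $\varepsilon\le\log4$. This contains the customary range $\varepsilon\le1$.

- **Moderate budgets:** Appendix D shows that $\delta^*(\varepsilon,c_\delta)<\delta$ for $\varepsilon\le9$ and $\delta\le10^{-5}$. For such $\delta$, the one-round DP claim holds at the budgets $\varepsilon=3,6,9$ used in [1].

- **Large budgets:** At $\varepsilon=2c^2$, the inequality $\Phi(-x)\le\varphi(x)/x$ gives $\delta^*\ge\frac12-\frac1{2c\sqrt{2\pi}}$. For $\delta=10^{-5}$ and $\varepsilon=2c_\delta^2\approx48.8$, this exceeds $0.45$, so the claim is false.

  Pairwise noise does not prevent this failure. Take any variances satisfying (4) at $\varepsilon=1$ and divide them by $\varepsilon^2$. Then (4) holds at $\varepsilon$, and $\mu=\theta\varepsilon$ for a fixed $\theta>0$. By Appendix B, the largest value of the left side of (3) is $\Phi(\theta\varepsilon/2-1/\theta)-e^\varepsilon\Phi(-\theta\varepsilon/2-1/\theta)$, which tends to $1$ as $\varepsilon\to\infty$.

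- **All budgets:** By (6), condition (4) with $c=\sqrt{2\log(1/\delta)+\varepsilon}$ ensures the tail requirement, and hence $(\varepsilon,\delta)$-DP, for every $\varepsilon>0$.

### C. Equal Variances

The guarantees above use (4) only through $\Delta^2P_{ii}\le\varepsilon^2/c^2$. This makes the worst colluder and straggler sets easy to identify.

**Example 1.** Let $\sigma_{jk}=\sigma_{\mathrm K}$, $\sigma_j=\sigma_{\mathrm U}>0$ and $n=N-|\mathcal N_{\mathrm C}|$. Then $\mathbf C=(n\sigma_{\mathrm K}^2+\sigma_{\mathrm U}^2)\mathbf I-\sigma_{\mathrm K}^2\mathbf 1\mathbf 1^\top$, so

$$
\mathbf P=\frac1{n\sigma_{\mathrm K}^2+\sigma_{\mathrm U}^2}\Big(\mathbf I+\frac{\sigma_{\mathrm K}^2}{|\mathcal I_2|\sigma_{\mathrm K}^2+\sigma_{\mathrm U}^2}\mathbf 1\mathbf 1^\top\Big).
$$

The diagonal is largest when $n=N-\bar C$ and $\mathcal I_2=\emptyset$. It therefore suffices to impose (4) in this one case, where it reads

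$$
\frac{\big((n-1)\sigma_{\mathrm K}^2+\sigma_{\mathrm U}^2\big)\big((n-1)\sigma_{\mathrm K}^4+(\sigma_{\mathrm K}^2+\sigma_{\mathrm U}^2)^2\big)}{\sigma_{\mathrm U}^4\,(n\sigma_{\mathrm K}^2+\sigma_{\mathrm U}^2)^2}\le\frac{\varepsilon^2}{c^2\Delta^2}.
$$

For $c=c_\delta$, this is the design constraint in Proposition 3 of [1].

## V. Conclusion

We derived the privacy guarantee of LightDP-FL from the curvature of its log-density in one direction. The argument establishes the original claim on its exact range of validity. Replacing $2\log(2/\delta)$ by $2\log(1/\delta)+\varepsilon$ makes the variance condition sufficient for every privacy budget.

## Appendix A: Proof of Lemma 1

Only block $i$ of $V$ is nonzero, so (2) gives the leading coefficient $-P_{ii}\|\boldsymbol v\|_2^2/2$. By the Cauchy–Schwarz inequality, $1=\langle\mathbf P^{1/2}\boldsymbol e_i,\mathbf C^{1/2}\boldsymbol e_i\rangle^2\le P_{ii}C_{ii}$. Keeping only the term $j=i$ in (4), we get

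$$
\mu^2\le\Delta^2P_{ii}\le\Delta^2P_{ii}^2C_{ii}\le\varepsilon^2/c^2. \qquad∎
$$

## Appendix B: Proof of Proposition 1

Fix a line $\ell$ parallel to $V$. Give it the affine coordinate $z$ that vanishes at the vertex of the parabola in Lemma 1 and decreases by $\mu$ under $X\mapsto X+V$. For some $K_\ell>0$, we then have $f(X)=K_\ell\,\varphi(z)$ and $f(X+V)=K_\ell\,\varphi(z-\mu)$ on $\ell$.

The function $\varphi(z)-e^\varepsilon\varphi(z-\mu)$ is positive exactly for $z<a:=\mu/2-\varepsilon/\mu$. Hence, for every measurable $B\subseteq\mathbb R$,

$$
\int_B\big(\varphi(z)-e^\varepsilon\varphi(z-\mu)\big)\,dz\le\Phi(a)-e^\varepsilon\Phi(a-\mu)=:h(\mu). \tag{8}
$$

Since $\mu\le\varepsilon/c$,

$$
h(\mu)\le\Phi(a)-e^\varepsilon\Phi(a-\varepsilon/c)\le h(\varepsilon/c)=\delta^*.
$$

The second inequality is (8) for the shift $\varepsilon/c$, applied to the set $B=(-\infty,a)$. Thus, for every measurable $A$ and every line $\ell$ parallel to $V$,

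$$
\int_{A\cap\ell}\big(f(X)-e^\varepsilon f(X+V)\big)\le h(\mu)\int_\ell f\le\delta^*\int_\ell f.
$$

Integrating over these lines by Fubini's theorem gives (3) with $\delta=\delta^*$, since $\int f=1$.

For sharpness, the set $A=\{X:f(X)>e^\varepsilon f(X+V)\}$ gives equality in (8) on every line. So the largest value of the left side of (3) is exactly $h(\mu)$. The choice $\sigma_{jk}=0$, $\sigma_j=c\Delta/\varepsilon$ satisfies (4), and it has $\mu=\varepsilon/c$ when $\|\boldsymbol v\|_2=\Delta$. ∎

## Appendix C: Proof of Proposition 2

The parabola in Lemma 1 drops by $\mathcal L(X)$ between $t=0$ and $t=1$. Therefore

$$
f(X+tV)=f(X)\exp\Big(-t\mathcal L(X)-\frac{t(t-1)\mu^2}{2}\Big). \tag{9}
$$

Comparing $t$ with $t+1$ gives $\mathcal L(X+tV)=\mathcal L(X)+t\mu^2$.

Translate $\{\mathcal L\ge\varepsilon\}$ by $tV$ with $t=-\varepsilon/\mu^2$, and $\{\mathcal L\le-\varepsilon\}$ by $tV$ with $t=\varepsilon/\mu^2$. In both cases, the exponent in (9) is at least

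$$
\frac{\varepsilon^2}{\mu^2}-\frac{\varepsilon^2}{2\mu^2}-\frac\varepsilon2\ge\frac{c^2-\varepsilon}{2}.
$$

The images are $\{\mathcal L\ge0\}$ and $\{\mathcal L\le0\}$. They overlap only in a hyperplane, because $\mathcal L$ is affine and nonconstant. Translations preserve volume, so $1\ge e^{(c^2-\varepsilon)/2}\Pr(|\mathcal L|\ge\varepsilon)$. This proves (6).

For (7), use the coordinate of Appendix B, in which $\mathcal L=\mu^2/2-\mu z$. On every line, $|\mathcal L|\ge\varepsilon$ means $z\le a$ or $z\ge\mu-a$. Hence $\Pr(|\mathcal L|\ge\varepsilon)=\Phi(a)+\Phi(a-\mu)$. The derivative of this expression in $\mu$ is

$$
\varphi(a)\big(a'+e^{-\varepsilon}(a'-1)\big),\qquad a'=\frac12+\frac{\varepsilon}{\mu^2},
$$

which is positive since $a'>\frac12$. The maximum is thus (7), at $\mu=\varepsilon/c$, and the example in Appendix B attains it. ∎

## Appendix D: Verification for Moderate Budgets

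Let $\delta\le10^{-5}$, $\varepsilon\le9$, $c=c_\delta$, $\mu=\varepsilon/c$ and $b=c-\mu/2$. Then $c^2>24$, $\mu<2$ and $b>0$. Substituting $z=-b-s$ in the equality case of (8), and using $\varphi(b+s)\le\varphi(b)e^{-bs}$, we get

$$
\delta^*=\int_0^\infty\varphi(b+s)(1-e^{-\mu s})\,ds\le\frac{\mu\,\varphi(b)}{b(b+\mu)}
=\delta\,\frac{e^{\varepsilon/2}\,\mu e^{-\mu^2/8}}{2\sqrt{2\pi}\,(c^2-\mu^2/4)}.
$$

Since $\mu e^{-\mu^2/8}\le2e^{-1/2}$, the right side is at most $\delta e^4/(23\sqrt{2\pi})<\delta$. ∎
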